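# Mask Resampling Without Resampling: Balanced Masks and the Limits of Blind Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a masked autoencoder need to see each sample under many masks? We show that it does not, for the linear autoencoder and weak-signal spiked model of Medina Moreira, Bardone and Zdeborová. We construct in polynomial time one fixed mask per sample with the same recovery threshold as unlimited resampling. Each mask, taken alone, is exactly Bernoulli and independent of the data. Only the coupling between masks uses the data. We then prove that this dependence is needed. Under homogeneous noise and a separation condition, every data-independent design with $K$ masks per sample requires at least $1+1/K$ times as many samples as resampling. For $K=1$ and masking ratio $\rho$, the optimal factor is $1/\sqrt{\rho(1-\rho)}$. It is attained by giving all samples the same mask, which strictly beats independent static masks whenever $\rho\ne1/2$.

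## 1 Introduction

What does a learner gain when its masks are redrawn? Medina Moreira, Bardone and Zdeborová [1] study this by giving each of $n=\alpha d$ samples $K$ independent masks of ratio $\rho$. For a spike of strength $\beta\ll1$, their replica analysis predicts an onset of recovery at

$$
\alpha\simeq\frac{\kappa_2}{\beta^2}\Big(1+\frac{1-p}{Kp}\Big),\qquad p=2\rho(1-\rho), \tag{1}
$$

where $\kappa_2$ is the second moment of the noise variances. Static masking ($K=1$) thus costs at least twice as much data as dynamic masking ($K=\infty$). They attribute the gain to the diversity of the prediction tasks.

Independence, however, is a choice. We ask **which joint law of the masks is best at a given budget $K$**. The answer depends on whether that law may use the data. We call a scheme *blind* if it may not.

The **main contributions** are as follows.

- We construct *balanced masks*, one per sample, with exactly the marginal law used in [1]. Their weak-signal threshold equals that of dynamic masking for every noise-variance law with compact positive support (Section 3).
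- We prove the lower bound $1+1/K$ for blind designs, allowing arbitrary dependence across samples, coordinates and views. It is attained at $\rho=1/2$ for every $K$ (Section 4).
- We find an optimal blind static design at every masking ratio. It is the least diverse one (Section 4).

| Scheme | Masks per sample | Critical $\alpha\beta^2$ | $\rho=0.75$ | $\rho=0.15$ |
|---|---|---|---|---|
| Independent static masks | 1 | $1/[2\rho(1-\rho)]$ | 2.67 | 3.92 |
| One shared mask (best blind) | 1 | $1/\sqrt{\rho(1-\rho)}$ | 2.31 | 2.80 |
| **Balanced masks** | **1** | **1** | **1** | **1** |
| Dynamic masking | $\infty$ | 1 | 1 | 1 |

*Table 1. Weak-signal thresholds under homogeneous noise, all proved below. Each individual mask has the same law in all four rows.*

### Further related work

**Theory of masked learning.** The rigorous result of [1] gives recovery by dynamic masking at a sufficiently large $\alpha$. Wortsman Zurich et al. [2] analyze the prediction of single coordinates. Neither work optimizes the joint law of the masks.

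**Mask design.** Disjoint masks [3], complementary masks [4] and learned mask proposals [5] have been used to reduce the variance of stochastic gradients. Our criterion is the number of samples that the minimizer needs.

**Discrepancy.** We use the Gram–Schmidt walk [6], with the augmentation that Harshaw et al. [7] introduced for randomized experiments. Appendix A gives a fuller comparison.

## 2 A high-dimensional model of mask design

**Data.** Following [1], let

$$
x_\mu=\sqrt\beta\,\lambda_\mu e+\Gamma^{1/2}z_\mu,\qquad e=u/\sqrt d,\qquad \mu=1,\dots,n.
$$

Here $u,z_\mu\in\mathbb R^d$ and $\lambda_\mu\in\mathbb R$ are independent standard Gaussians. Independently, $\Gamma=\operatorname{diag}(\gamma_i)$ has i.i.d. entries from a fixed mean-one law on $[\gamma_-,\gamma_+]\subset(0,\infty)$. The noise is *homogeneous* if $\Gamma=I$. The $n\times d$ data matrix is $X$.

**Masked prediction.** A mask $\chi\in\{0,1\}^d$ splits a sample into $x^{\rm hid}=\chi\odot x$ and $x^{\rm vis}=x-x^{\rm hid}$. Brackets $\langle\cdot\rangle$ average over the samples and their $K$ masks. For dynamic masking, the mask average is the exact expectation under $\mathrm{Bernoulli}(\rho)^{\otimes d}$.

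Write the tied weights as $\sqrt{dQ}\,r$, with $Q\ge0$ and $\|r\|=1$, and put $q_i=r_i^2$. The ridgeless linear objective of [1] is

$$
\big\langle\|\chi\odot(x-Q\,rr^\top x^{\rm vis})\|^2\big\rangle=\text{const}-Q\,r^\top Yr+Q^2H(r),
$$

where

$$
Y=\langle x^{\rm hid}x^{{\rm vis}\top}+x^{\rm vis}x^{{\rm hid}\top}\rangle,\qquad
M_k=\langle\chi_k\,x^{\rm vis}x^{{\rm vis}\top}\rangle,\qquad
H(r)=\sum_kq_k\,r^\top M_kr .
$$

Optimizing $Q$ reduces training to maximizing the *score*

$$
s(r)=\sqrt\alpha\;\frac{r^\top Yr}{\sqrt{2H(r)}},\qquad 0/0:=0 .
$$

Since $Y$ has zero trace, $\sup s>0$ almost surely once some mask separates two coordinates. The squared alignment is $\theta^2=m^2/\|e\|^2$, where $m=e^\top r$.

**Weak-signal recovery.** Fix a level $A=b^2>0$ and set $\beta=b/\sqrt\alpha$. We let $d\to\infty$ first and $\alpha\to\infty$ second. "With high probability" (w.h.p.) refers to the first limit. Statements about $\theta$ concern all limit points along all minimizing sequences, so they cover every global minimizer.

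We write $\theta^2\to t$ if, for each $\varepsilon>0$ and all large $\alpha$, w.h.p. $|\theta^2-t|\le\varepsilon$. A scheme *recovers at level $A$* if there is $\eta>0$ such that $\theta^2\ge\eta$ w.h.p. for all large $\alpha$. Its threshold $A_c$ is the infimum of these levels.

## 3 One balanced mask matches dynamic masking

With independent static masks, $Y-Y^{\rm dyn}$ has order $\alpha^{-1/2}$. The signal has the same order, so the threshold moves. The mask error is a sum over samples, and we can choose the masks so that its terms cancel.

**Theorem 3.1 (Balanced masks).** *There is a randomized polynomial-time algorithm that takes $X$, a ratio $\rho\in(0,1)$ and a cutoff $L>0$, and returns one mask per sample with the following properties.*

1. *Given any $X$, each mask has law $\mathrm{Bernoulli}(\rho)^{\otimes d}$.*
2. *For any $X$ with entries in $[-L,L]$, with probability at least $1-e^{-d}$,*
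$$\|Y^{\rm bal}-Y^{\rm dyn}\|\le CL^2d/n,$$
*where $C$ is absolute.*
3. *In the model of Section 2, with $L=\log\alpha$ and $\alpha$ large, w.h.p.*
$$\sup_{\|r\|=1}|s^{\rm bal}(r)-s^{\rm dyn}(r)|\le C\,\frac{\log^3\alpha}{\sqrt\alpha},$$
*where $C$ depends only on $A,\rho,\gamma_\pm$.*
4. *With this cutoff, $A_c^{\rm bal}=A_c^{\rm dyn}$ for every variance law and every $\rho$. Under homogeneous noise, both schemes have $\theta^2\to(1-1/A)_+$.*

The algorithm assigns one coordinate at a time, jointly for all samples. It keeps the new column of mask fluctuations nearly orthogonal to the data columns and to the earlier fluctuations. The proof is in Appendix C.

**Interpreting the construction.** By part 1, no single mask carries information about the data, and the balanced loss at fixed weights is unbiased for the dynamic loss. The algorithm knows neither $\beta$ nor $\Gamma$, and it does not estimate the spike.

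Part 2 needs no statistical model, and its order is optimal. Suppose one row of $X$ is $(L,\dots,L)$ and the others vanish. Any mask makes $Y$ vanish on a principal submatrix of size at least $d/2$. The error is then at least $pL^2(d/2-1)/n$.

## 4 Blind designs and sample complexity

Could a coupling chosen before seeing the data do as well? Let $w^\mu_{ij}$ be the fraction of the masks of sample $\mu$ that hide exactly one of $i$ and $j$. Define

$$
W=\frac1n\sum_\mu w^\mu,\qquad V=\frac1n\sum_\mu w^\mu\odot w^\mu .
$$

A design is *$\delta$-separated* if $W\ne0$ and each entry of $W$ is either zero or at least $\delta$. This covers Bernoulli masks that are independent across samples, however the $K$ views are coupled. It also covers their patchwise versions, and any pool of nontrivial masks each used with frequency at least $\delta$.

**Theorem 4.1 (Lower bound for blind designs).** *Let the noise be homogeneous, and fix $K$ and $\delta>0$. Consider any scheme with $K$ masks per sample that is independent of $(u,\lambda,z)$ and w.h.p. $\delta$-separated. Then*

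$$\theta^2\to0\qquad\text{for every }A<1+1/K.$$

*If $K=1$ and the overall fraction of hidden entries tends to $\rho\in(0,1)$, the same holds for every $A<1/\sqrt{\rho(1-\rho)}$.*

The factor $1+1/K$ has a linear-algebraic origin. Each $w^\mu$ has zero trace and at most $K$ negative eigenvalues. Its top eigenvalue, which transmits the signal, therefore carries at most a fraction $K/(K+1)$ of its squared Frobenius norm, which sets the noise. The main work is to apply this to a nonconvex objective with no symmetry between coordinates (Appendices D and E).

**Designs that attain the bound.** In a *codeword scheme*, the $K$ mask bits of each entry $(\mu,i)$ form a word, drawn independently across entries from a law on $\{0,1\}^K$ with $\mathrm{Bernoulli}(\rho)$ marginals. Let $\hat w$ be the fraction of positions at which two independent words differ, so that $\mathbb E\hat w=p$. For dynamic masking, set $\hat w=p$.

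**Proposition 4.2 (Exact thresholds).** *Let the noise be homogeneous.*

1. *Codeword schemes and dynamic masking satisfy $A_c=\mathbb E\hat w^2/p^2$ and $\theta^2\to(1-A_c/A)_+$.*
2. *If all samples share one $\mathrm{Bernoulli}(\rho)^{\otimes d}$ mask, then $A_c=1/\sqrt{\rho(1-\rho)}$.*

For independent masks, $K\hat w$ is binomial and part 1 gives the constant in (1). At $\rho=1/2$ it equals $1+1/K$, so Theorem 4.1 is sharp for every $K$. Part 2 shows that its static bound is sharp for every $\rho$.

Suppose next that $K\rho$ is an integer, and hide each entry in a uniformly chosen set of exactly $K\rho$ views. The hypergeometric variance formula gives $A_c=1+1/(K-1)$. At these ratios the best separated blind threshold therefore lies between $1+1/K$ and $1+1/(K-1)$. In particular, a complementary pair of masks at $\rho=1/2$ has threshold 2, which is no better than a single mask.

## 5 Discussion

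In this model, resampling helps because it cancels the error that masking adds to the empirical correlations. That cancellation can take place across samples as well as across views. One balanced mask per sample has a lower threshold than any separated blind design with a fixed finite budget.

The results concern global optimization of the linear model at weak signal. They do not describe alignments that vanish as $\beta\to0$. The lower bound assumes homogeneous noise and separation, which excludes, for example, hiding a single random coordinate per sample. Whether balancing helps nonlinear networks remains open.

## References

[1] J. Medina Moreira, L. Bardone, L. Zdeborová. The hidden advantage of mask resampling: a theory of masked autoencoders. arXiv:2610.01578.

[2] A. Wortsman Zurich, F. Gerace, B. Loureiro, Y. M. Lu. A random matrix theory of masked self-supervised regression. arXiv:2601.23208.

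[3] M. Zheng et al. Improving self-supervised pre-training via a fully-explored masked language model. arXiv:2010.06040.

[4] Jia et al. Bringing stability to diffusion: decomposing and reducing variance of training masked diffusion models. arXiv:2511.18159.

[5] L. Chen et al. Variance-reduced language pretraining via a mask proposal network. arXiv:2008.05333.

[6] N. Bansal, D. Dadush, S. Garg, S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. arXiv:1708.01079.

[7] C. Harshaw, F. Sävje, D. Spielman, P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *JASA*, 2024.

[8] A. Bandeira, G. Cipolloni, D. Schröder, R. van Handel. Matrix concentration inequalities and free probability II. arXiv:2406.11453.

[9] F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.*, 1999.

[10] F. Benaych-Georges, R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices, *Adv. Math.*, 2011; The singular values and vectors of low rank perturbations of large rectangular random matrices, *J. Multivariate Anal.*, 2012.

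[11] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

[12] R. Dwivedi, L. Mackey. Kernel thinning. *COLT*, 2021.

[13] Y. Lu, W. Guo, C. De Sa. GraB: finding provably better data permutations than random reshuffling. *NeurIPS*, 2022.

[14] L. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory*, 1974.

[15] S. Chatterjee. A generalization of the Lindeberg principle. *Ann. Probab.*, 2006.

[16] P. Mergny, L. Zdeborová. Spectral thresholds in correlated spiked models and fundamental limits of partial least squares. Preprint, 2025.

## Appendix A. Comparison with the closest earlier work

**Masked autoencoders.** The model, the reduction to a score and prediction (1) come from [1]. Our proofs use no replica calculation. With a shared mask, training essentially computes the top singular pair of a cross-covariance matrix. That is partial least squares, whose transition has been studied [16]. The new claim here is its optimality among blind static designs.

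**Balancing.** Discrepancy methods have been used to select samples [12] and to order them [13]. The design of [7] balances statistics that are linear in the assignment. Our loss is quadratic and cubic in the mask bits, so we run a sequence of walks whose inputs depend on earlier outputs.

**Random matrices.** Spiked models with block variance profiles are analyzed through Lehner's formula [9] in [8], which also reads overlaps from perturbed eigenvalues. We use both devices for profiles with no block structure. The trace argument is in the spirit of Welch's bound [14], and the replacement argument follows Lindeberg's method [15].

## Appendix B. Notation and basic estimates

Unmarked matrix norms are operator norms. The matrix $J$ has all entries one, $\operatorname{off}$ deletes the diagonal, and $f_i$ is a coordinate vector. Constants $c,C$ may depend on $A,\rho,\gamma_\pm,K,\delta$, but never on $\alpha$ or $d$. Terms $o(1)$ vanish in probability as $d\to\infty$. We take $\alpha$ large and use freely that $\|e\|=1+o(1)$ and $\max_i|e_i|=o(1)$.

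A vector $y$ is *$\sigma$-subgaussian* if $\mathbb E\exp(v^\top y)\le\exp(\sigma^2\|v\|^2/2)$ for all $v$.

A $1/4$-net of the sphere with $9^d$ points determines operator norms within a factor of two [11]. With Bernstein's inequality this gives the following *net bound*. If $E_1,\dots,E_n$ are independent centered matrices, and $v^\top E_\mu v'$ has bounded subexponential norm for all unit $v,v'$, then $\|\sum_\mu E_\mu\|\le C\sqrt{nd}$ with probability at least $1-e^{-d}$.

Write $i\sim j$ if $W_{ij}=0$. This is an equivalence relation, and we refer to its *classes*. Set $D(r)=\sum_{i\not\sim j}q_iq_j$. If a symmetric matrix $E$ vanishes whenever $i\sim j$, then

$$
|r^\top Er|\le2\|E\|\sqrt{D(r)}. \tag{2}
$$

To see this, include each class in a set $S$ by a fair coin toss. Then $r^\top Er=4\,\mathbb E[r_S^\top Er_{S^c}]$ and $\mathbb E\|r_S\|^2\|r_{S^c}\|^2=D(r)/4$.

For dynamic masking, $w^\mu=p(J-I)$ and $D(r)=1-\sum_iq_i^2$.

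**Lemma B.1.** *For blind or dynamic masking, let*

$$N^{\rm emp}=\frac{\sqrt\alpha}{n}\sum_\mu w^\mu\odot(\Gamma^{1/2}z_\mu z_\mu^\top\Gamma^{1/2}).$$

*Then w.h.p. $\|N^{\rm emp}\|\le C$ and, for all unit $r$,*

$$
\|\sqrt\alpha\,Y-b\,W\odot ee^\top-N^{\rm emp}\|\le C\alpha^{-1/4},\qquad
\Big|H(r)-\sum_{k,i}q_kq_i\gamma_i\langle\chi_k(1-\chi_i)\rangle\Big|\le C\alpha^{-1/2}D(r).
$$

*Proof.* Condition on $u$, $\Gamma$ and the masks, and expand $Y=n^{-1}\sum_\mu w^\mu\odot x_\mu x_\mu^\top$. Since $0\le w^\mu_{ij}\le1$, the net bound applies to the noise term, the cross term and the centered signal term. After multiplication by $\sqrt\alpha$, it gives $C$, $C\sqrt\beta$ and $C\beta$ respectively.

The net bound and a union bound also give $\max_k\|M_k-\mathbb EM_k\|\le C\alpha^{-1/2}$. Further, $\mathbb EM_k$ is within $C\beta$ of $\operatorname{diag}(\gamma_i\langle\chi_k(1-\chi_i)\rangle)$. All these matrices vanish on the rows and columns $i\sim k$. Summing with weights $q_k$ proves the second estimate. ∎

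## Appendix C. Proof of Theorem 3.1

### C.1 The algorithm and its marginals

We use [6, Theorem 1.3]. Given vectors $v_\mu$ of norm at most one and numbers $a_\mu\in[-1,1]$, the Gram–Schmidt walk finds in polynomial time random signs $\epsilon_\mu$ such that $\sum_\mu(\epsilon_\mu-a_\mu)v_\mu$ is $\sqrt{40}$-subgaussian.

Put $\xi_{\mu i}=\chi_{\mu i}-\rho$, $U=(\xi_{\mu i}x_{\mu i})$ and $R=\max_\mu\|x_\mu\|$. We may assume $R>0$. Let $U^{(i)}$ denote $U$ after step $i$, with undrawn entries set to zero, and let $U^{(i)}_\mu$ be its rows.

- **Step 0.** Column by column, draw independent $\mathrm{Bernoulli}(\rho)$ bits at all entries with $|x_{\mu i}|>L$.
- **Step $i=1,\dots,d$.** For the samples with $|x_{\mu i}|\le L$, run the walk with $a_\mu=2\rho-1$ and
$$
v_\mu=\frac1{\sqrt3}\Big(f_\mu,\ \frac{x_{\mu i}\,x_\mu}{LR},\ \frac{x_{\mu i}\,U^{(i-1)}_\mu}{LR}\Big)\in\mathbb R^{n+2d}.
$$
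Set $\chi_{\mu i}=(1+\epsilon_\mu)/2$.

Let $\xi^{(i)}\in\mathbb R^n$ collect the centered bits drawn at step $i$, padded with zeros. Put $\Delta_i=\xi^{(i)}\odot Xf_i$, so that $U^{(i)}=U^{(i-1)}+\Delta_if_i^\top$. Conditionally on $X$ and the past,

$$
\xi^{(i)}\text{ is }\sqrt{30}\text{-subgaussian},\qquad X^\top\Delta_i\text{ and }U^{(i-1)\top}\Delta_i\text{ are }\sqrt{30}\,LR\text{-subgaussian}. \tag{3}
$$

In particular, each new bit has conditional mean $\rho$. The bits of one sample are drawn at distinct stages, in an order fixed by $X$. Hence, given the past at any stage, the undrawn bits *of any one sample* are i.i.d. $\mathrm{Bernoulli}(\rho)$. This proves part 1. It also gives a concentration inequality.

**Lemma C.1.** *Fix $X$. Suppose $\varphi_\mu:\{0,1\}^d\to\mathbb R$ changes by at most $c_{\mu j}$ when bit $j$ flips. Then $\sum_\mu(\varphi_\mu(\chi_\mu)-\mathbb E_\chi\varphi_\mu)$ is $C(\sum_{\mu,j}c_{\mu j}^2)^{1/2}$-subgaussian.*

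*Proof.* The conditional expectation of $\varphi_\mu$ is its multilinear extension, evaluated with the undrawn bits set to $\rho$. At a stage that draws bits in column $j$, the martingale increment is therefore a linear form in the new $\xi_{\mu j}$. Its coefficients are predictable and bounded by $c_{\mu j}$. Apply (3), or Hoeffding's lemma in step 0, and iterate. ∎

### C.2 The numerator

The identity

$$\mathbf 1\{\chi_i\ne\chi_j\}=p+(1-2\rho)(\xi_i+\xi_j)-2\xi_i\xi_j$$

gives

$$
n(Y^{\rm bal}-Y^{\rm dyn})=\operatorname{off}\big[(1-2\rho)(X^\top U+U^\top X)-2U^\top U\big].
$$

Let $N_1$ and $N_2$ have columns $X^\top\Delta_i$ and $U^{(i-1)\top}\Delta_i$ respectively. Then

$$
X^\top U=X^\top U^{(0)}+N_1,\qquad \operatorname{off}(U^\top U)=\operatorname{off}(U^{(0)\top}U^{(0)}+N_2+N_2^\top).
$$

By (3) and iterated conditioning, $v^\top N_jv'$ is $\sqrt{30}LR$-subgaussian for unit $v,v'$. A union bound over nets gives $\|N_1\|+\|N_2\|\le CLR\sqrt d$ with probability at least $1-e^{-d}$. For bounded data, $U^{(0)}=0$ and $R\le L\sqrt d$. This proves part 2.

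Now take the spiked model with $L=\log\alpha$, and condition on $u$ and $\Gamma$. The samples are Gaussian with bounded covariance, so $R\le C\sqrt d$ w.h.p. The pairs $(x_\mu,U^{(0)}_\mu)$ are i.i.d.

Fix a unit vector $v$. By symmetrization and contraction, the $L^j$ norms of $v^\top U^{(0)}_\mu$ are at most twice those of $\sum_i\epsilon_iv_ix_{\mu i}$ with independent fair signs. Given the signs, this sum is Gaussian with bounded variance. Thus $v^\top U_\mu^{(0)}$ is $C$-subgaussian. Moreover,

$$
\mathbb E(v^\top U^{(0)}_\mu)^4\le3\max_i\mathbb E\big[x_{\mu i}^4\mathbf 1\{|x_{\mu i}|>L\}\big]\le\alpha^{-4}.
$$

Let $\zeta$ be the centered version of $(v^\top x_\mu)(v'^\top U^{(0)}_\mu)$ or of $(v^\top U^{(0)}_\mu)(v'^\top U^{(0)}_\mu)$. Then $\mathbb E\zeta^2\le C\alpha^{-2}$, and for $j\ge2$,

$$\mathbb E|\zeta|^j\le(\mathbb E\zeta^2\,\mathbb E\zeta^{2j-2})^{1/2}\le C^jj!/\alpha.$$

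Bernstein's inequality and nets show that $X^\top U^{(0)}$ and $U^{(0)\top}U^{(0)}$ are w.h.p. within $C(\sqrt{nd/\alpha}+d)=2Cd$ of their means. The first mean is zero and the second is diagonal. Therefore w.h.p.

$$
\|Y^{\rm bal}-Y^{\rm dyn}\|\le C\log\alpha/\alpha. \tag{4}
$$

### C.3 The denominator

Fix $k$ and a unit $r$ with $r_k=0$. Put $y_\mu=r^\top x_\mu^{\rm vis}$, so that $n\,r^\top M_kr=\sum_\mu\chi_{\mu k}y_\mu^2$. We have

$$y=(1-\rho)Xr-U^{(0)}r-\sum_ir_i\Delta_i .$$

By (3) and Section C.2, $y$ is $\sigma$-subgaussian with $\sigma=CL$. Set $T^2=4\sigma^2\log\alpha$ and split $y_\mu^2=\min(y_\mu^2,T^2)+(y_\mu^2-T^2)_+$.

*Truncated part.* Apply Lemma C.1 to $\chi_{\mu k}\min(y_\mu^2,T^2)$, with $c_{\mu k}=T^2$ and $c_{\mu j}=2T|x_{\mu j}r_j|$ for $j\ne k$. W.h.p. every column of $X$ has squared norm at most $Cn$. For such $X$, the sum is within $CT^2\sqrt{nd}$ of its mask expectation, except with probability $e^{-5d}$.

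*Remainder.* Let $\mathcal R=\sum_\mu(y_\mu^2-T^2)_+=\max_{S\subset[n]}(\|y_S\|^2-T^2|S|)$. Integrating the subgaussian bound against a Gaussian vector gives $\mathbb E\exp(\|y_S\|^2/4\sigma^2)\le2^{|S|/2}$. Summing over $S$,

$$
\mathbb E\exp(\mathcal R/4\sigma^2)\le(1+\sqrt2/\alpha)^n\le\exp(\sqrt2\,d).
$$

Hence $\mathcal R\le C\sigma^2d$, except with probability $e^{-5d}$.

The dynamic remainder is $\sum_\mu\mathbb E_\chi(y_\mu^2-T^2)_+$. Its terms are independent and have means at most $1/\alpha$. By Jensen's inequality, they have bounded subexponential norms. The sum is thus at most $C\sqrt{nd}$, with the same exceptional probability.

Row and column $k$ of $M_k$ vanish. A union bound over $k$ and a net therefore gives $\max_k\|M_k^{\rm bal}-M_k^{\rm dyn}\|\le C\alpha^{-1/2}\log^3\alpha$ w.h.p. With $D=1-\sum_iq_i^2$, this implies

$$|H^{\rm bal}-H^{\rm dyn}|\le C\alpha^{-1/2}(\log^3\alpha)\,D.$$

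Lemma B.1 and (2) give $H^{\rm dyn}\ge cD$ and $|s^{\rm dyn}|\le C$. Applying (2) with singleton classes to the matrix in (4) now proves part 3.

### C.4 Equality of thresholds

Put $D_\Gamma=\sum_i\gamma_iq_i(1-q_i)$, which lies in $[\gamma_-D,\gamma_+]$. By Lemma B.1 and part 3, both scores satisfy, uniformly on $\{D>0\}$,

$$
s(r)=b\,\Theta(r)+\frac{r^\top N^{\rm emp}r}{\sqrt{pD_\Gamma}}+O(\alpha^{-1/4}),\qquad
\Theta(r)=\sqrt p\;\frac{m^2-\sum_ie_i^2q_i}{\sqrt{D_\Gamma}} .
$$

Here $N^{\rm emp}$ is the dynamic noise matrix, which does not depend on $b$.

If $m^2\ge\eta$, then $\Theta\ge c\eta$ w.h.p. Conversely, the localization lemma in Appendix E of [1] states that, for unit $e$ and $r$,

$$\Big[m^2-\sum_ie_i^2q_i\Big]_+^2\le8D\,(m^2+\max_ie_i^2).$$

Hence $[\Theta]_+^2\le Cm^2+o(1)$.

Run one scheme at $b$ and the other at $b'>b$, on the same $(u,\Gamma,\lambda,z)$. Let $r$ and $r'$ lie far along their minimizing sequences. Adding the two optimality inequalities cancels the noise terms and gives

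$$(b'-b)\big(\Theta(r')-\Theta(r)\big)\ge-C\alpha^{-1/4}.$$

So recovery by either scheme at one level implies recovery by the other at every higher level, and the thresholds agree. The homogeneous learning curve is obtained in Appendix F. ∎

## Appendix D. Reduction to a Gaussian matrix

From now on the noise is homogeneous. We condition on a $\delta$-separated blind design, or take dynamic masking. Then $\delta D(r)\le q^\top Wq\le1$.

For a symmetric $E$ that vanishes within classes, and for $D(r)>0$, set

$$\sigma_E(r)=\frac{r^\top Er}{\sqrt{q^\top Wq}}.$$

Let $N$ be symmetric and independent of $u$, with independent entries $N_{ij}\sim\mathcal N(0,V_{ij}/d)$ for $i\le j$. Define

$$Y^{\rm G}=b\,W\odot ee^\top+N,\qquad s^{\rm G}=\sigma_{Y^{\rm G}}.$$

W.h.p. $\|Y^{\rm G}\|\le C$. For $0<t\le1/2$, let $\mathcal T_t$ be the set of unit vectors for which every class has $q$-mass at most $1-t^2$. On $\mathcal T_t$, every entry of $Wq$ is at least $\delta t^2$.

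**Lemma D.1 (Removing degenerate directions).** *For every $r$ with $D(r)>0$ there is $r'\in\mathcal T_t$ such that $\|r-r'\|\le2t$ and $|\sigma_E(r)-\sigma_E(r')|\le Ct\|E\|$ for all such $E$.*

*Proof.* If $r\notin\mathcal T_t$, write $r=v\cos\phi+v'\sin\phi$ with $0<\sin\phi<t$. Here $v$ is a unit vector on one class and $v'$ is a unit vector off it. Let $a,a'$ be their entrywise squares. Then

$$
\sigma_E(r)=\frac{2v^\top Ev'+\tan\phi\;v'^\top Ev'}{\sqrt{2a^\top Wa'+\tan^2\phi\;a'^\top Wa'}} .
$$

Since $a^\top Wa'\ge\delta$, this is $C\|E\|$-Lipschitz in $\phi\in[0,\pi/6]$. Increase $\sin\phi$ to $t$. ∎

**Lemma D.2 (Transfer).** *Fix $\kappa,\varepsilon>0$ and an interval $\mathcal I$. Suppose that w.h.p. every $r$ with $s^{\rm G}(r)\ge\sup s^{\rm G}-\kappa$ has $|m|\in\mathcal I$. If $\alpha\ge\alpha_0(\kappa,\varepsilon,\delta,A)$, then w.h.p. every $r$ with $D(r)>0$ and $s(r)\ge\sup s-\kappa/2$ has $|m|$ within $\varepsilon$ of $\mathcal I$.*

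*Proof.* Put $Y'=b\,W\odot ee^\top+N^{\rm emp}$. Lemma B.1 and (2) give $\sup|s-\sigma_{Y'}|\le C\alpha^{-1/4}$. Condition on $u$. We claim that, for any fixed nonempty $\mathcal T\subset\mathcal T_t$, w.h.p.

$$
\big|\sup_{\mathcal T}\sigma_{Y'}-\sup_{\mathcal T}s^{\rm G}\big|\le C_t\,\alpha^{-1/6}\log\alpha. \tag{5}
$$

Let $B=\alpha^{1/6}$. Take a $1/B$-net of $\mathcal T$ with at most $(3B)^d$ points, and define

$$F(E)=\frac1{Bd}\log\sum_{r\in\text{net}}\exp\big(Bd\,\sigma_E(r)\big).$$

On $\mathcal T_t$, the function $\sigma_E$ is $C_t\|E\|$-Lipschitz. So for both matrices, $F(E)$ is w.h.p. within $C_t\log(3B)/B$ of $\sup_{\mathcal T}\sigma_E$.

Sample $\mu$ adds $\tau\zeta_\mu(r)$ to the exponent, where $\tau=B/\sqrt\alpha$ and $\zeta_\mu=\sigma_{w^\mu\odot z_\mu z_\mu^\top}$. One sample at a time, replace the products $z_{\mu i}z_{\mu j}$, $i<j$, by independent standard Gaussians. This turns $N^{\rm emp}$ into a copy of $N$. Both versions of $\zeta_\mu$ are centered, have the same covariance, and have subexponential norm at most $C_t$.

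Let $\nu$ be the Gibbs measure on the net with term $\mu$ removed, and put $\psi(\tau)=\log\int\exp(\tau\zeta_\mu)\,d\nu$. The expectations of $\psi'(0)$ and $\psi''(0)$ agree for the two versions. By Jensen's inequality,

$$
|\psi'''(\tau)|\le8\int|\zeta_\mu|^3\exp(\tau\zeta_\mu)\,d\nu\int\exp(-\tau\zeta_\mu)\,d\nu .
$$

By Cauchy–Schwarz, the right side has expectation at most $C_t$ for small $\tau$. Hence

$$|\mathbb EF(Y')-\mathbb EF(Y^{\rm G})|\le C_t\,\frac{n\tau^3}{Bd}=C_t\,\alpha^{-1/6}.$$

Also $\mathbb E\psi(\tau)^2\le C_t$. The Efron–Stein inequality then gives $\operatorname{Var}F\le C_tn/(Bd)^2\to0$ for both matrices. This proves (5).

Apply (5) to $\mathcal T_t$ and to $\mathcal T_t\cap\{|m|\notin\mathcal I\}$. Let $s(r)\ge\sup s-\kappa/2$, and take $r'$ from Lemma D.1. If $|m(r')|\notin\mathcal I$, then by (5) and Lemma D.1 some direction with $|m|\notin\mathcal I$ has

$$s^{\rm G}\ge\sup s^{\rm G}-\kappa/2-Ct-C_t\,\alpha^{-1/6}\log\alpha.$$

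For $t$ small and then $\alpha$ large, this contradicts the hypothesis. Finally, $|m(r)-m(r')|\le4t\le\varepsilon$. ∎

## Appendix E. Proof of Theorem 4.1

Let $A_*=1+1/K$. For the static claim, take instead $A_*=[\bar\rho(1-\bar\rho)]^{-1/2}$, where $\bar\rho$ is the overall hidden fraction. Fix $\omega>0$ with $\sqrt{A/A_*}\le1-\omega$, and set $\kappa=\omega/(30K)$. We will show that

$$
s^{\rm G}(r)\le\sup s^{\rm G}-\kappa m^2+o(1)\qquad\text{uniformly on }\{D>0\}. \tag{6}
$$

Directions within $\kappa\varepsilon$ of the maximum then have $m^2\le2\varepsilon$, and Lemma D.2 gives the theorem. Since $\kappa$ does not depend on $t$, Lemma D.1 reduces (6) to $\mathcal T_t$ for each fixed $t$.

### E.1 Geometry of mask collections

**Lemma E.1.** *Let $q,q'$ be probability vectors, $\ell=Wq$, and $\mathsf C$ a positive diagonal matrix. Then:*

1. $q^\top Wq'\ge\sqrt{(q^\top Wq)(q'^\top Wq')}$.
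2. $W_{ij}\le\ell_i+\ell_j$, $\ q^\top Wq\le2\ell_i$, *and* $W_{ij}/K\le V_{ij}\le W_{ij}$.
3. $\|\mathsf C^{1/2}W\mathsf C^{1/2}\|^2\le(d/A_*)\,\|\mathsf CV\mathsf C\|$.

*Proof.* With the sign vectors $\varsigma_l=\mathbf 1-2\chi_\mu^{(l)}$,

$$
w^\mu=\frac12\Big(J-\frac1K\sum_{l=1}^K\varsigma_l\varsigma_l^\top\Big). \tag{7}
$$

Thus $(q-q')^\top W(q-q')\le0$, and the arithmetic–geometric mean inequality gives part 1. Part 2 follows by averaging the triangle inequality for Hamming distance, and from $w_{ij}^\mu\in\{0,1/K,\dots,1\}$.

For part 3, put $E_\mu=\mathsf C^{1/2}w^\mu\mathsf C^{1/2}$. Its entries are nonnegative, so $\|E_\mu\|=\lambda_{\max}(E_\mu)$. It has zero trace and, by (7), at most $K$ negative eigenvalues. Their squares therefore sum to at least $\|E_\mu\|^2/K$. Consequently,

$$
\Big(1+\frac1K\Big)\Big\|\frac1n\sum_\mu E_\mu\Big\|^2\le\frac1n\sum_\mu\|E_\mu\|_{\rm F}^2=\mathbf 1^\top\mathsf CV\mathsf C\,\mathbf 1\le d\,\|\mathsf CV\mathsf C\|.
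$$

If $K=1$, then $V=W$. Let $v\ge0$ be a unit top eigenvector of $\mathsf C^{1/2}W\mathsf C^{1/2}$. Cauchy–Schwarz over pairs $(i,j)$ gives

$$(v^\top\mathsf C^{1/2}W\mathsf C^{1/2}v)^2\le(v^\top Wv)(v^\top\mathsf CV\mathsf Cv).$$

A mask with hidden fraction $\rho_\mu$ has $\|w^\mu\|=d\sqrt{\rho_\mu(1-\rho_\mu)}$. By concavity, $\|W\|\le d\sqrt{\bar\rho(1-\bar\rho)}$. ∎

### E.2 From the score to an eigenvalue

For $r\in\mathcal T_t$, put $h=\sqrt{q^\top Wq}$ and $\Lambda=\operatorname{diag}(Wq)/h$. Define

$$
\Phi_q(\kappa)=\lambda_{\max}\big(\Lambda^{-1/2}(Y^{\rm G}+\kappa h\,ee^\top)\Lambda^{-1/2}\big).
$$

We have $r^\top\Lambda r=h$. For any other unit vector $r'$, Lemma E.1(1) gives $r'^\top\Lambda r'\ge\sqrt{q'^\top Wq'}$. Hence

$$
s^{\rm G}(r)+\kappa m^2\le\Phi_q(\kappa),\qquad\Phi_q(0)\le\sup s^{\rm G}.
$$

It remains to prove that $\Phi_q(\kappa)-\Phi_q(0)=o(1)$ uniformly in $q$.

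### E.3 A fixed profile

Fix a deterministic $q$. Write $\tilde N=\Lambda^{-1/2}N\Lambda^{-1/2}$ and

$$
S_{ij}=\frac{V_{ij}}{d\Lambda_i\Lambda_j},\qquad P=b\Lambda^{-1/2}(W\odot ee^\top)\Lambda^{-1/2},\qquad\tilde e=\sqrt h\,\Lambda^{-1/2}e,\qquad P'=P+\kappa\tilde e\tilde e^\top .
$$

Lemma E.1(2) gives $h/\Lambda_i\le2$ and $W_{ij}\le4\Lambda_i\Lambda_j$. Thus $S_{ij}\le4/d$, $\tilde e_i^2\le2e_i^2$ and $|P'_{ij}|\le C|e_ie_j|$.

We use the following consequence of [8, Corollary 2.3 and formula (1.6)]. Let $\tilde N$ be a symmetric matrix with independent centered Gaussian entries of variance $O(1/d)$. Then, uniformly over deterministic symmetric $E$,

$$
\lambda_{\max}(E+\tilde N)=\inf_{Z\succ0}\lambda_{\max}\big(E+Z^{-1}+\mathbb E[\tilde NZ\tilde N]\big)+o(1). \tag{8}
$$

We apply this conditionally on $u$. In our case,

$$\mathbb E[\tilde NZ\tilde N]=\operatorname{diag}\Big(\sum_jS_{ij}Z_{jj}\Big)+S\odot Z^\top.$$

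**Lower bound.** Define

$$\lambda_*=\inf_{g>0}\max_i\big(1/g_i+(Sg)_i\big).$$

Taking $g_i=1/2$ shows that $\lambda_*\le4$. Since $P_{ii}=0$ and $(Z^{-1})_{ii}\ge1/Z_{ii}$, the diagonal entries in (8) give $\Phi_q(0)\ge\lambda_*-o(1)$.

**A stable fixed point.** Fix $0<\varepsilon\le1/2$ and put $\lambda=\lambda_*+2\varepsilon$. Choose $g^\circ>0$ with $1/g^\circ_i+(Sg^\circ)_i\le\lambda-\varepsilon$ for all $i$. The iteration $g_i\leftarrow1/(\lambda-(Sg)_i)$, started from zero, increases and stays below $g^\circ$. Its limit satisfies

$$
1/g_i+(Sg)_i=\lambda,\qquad 1/g_i-1/g_i^\circ\ge\varepsilon+\big(S(g^\circ-g)\big)_i .
$$

Put $G=\operatorname{diag}(g)$. The second relation implies $g_i\le1/\varepsilon$, $g^\circ-g>0$, and $G^2S(g^\circ-g)\le g^\circ-g$ entrywise. The nonnegative matrix $G^2S$ therefore has spectral radius at most one. Equivalently,

$$
\|GSG\|\le1. \tag{9}
$$

We also need the average of $g$. Multiply $(Sg)_j\le5$ by $q_j\Lambda_j$ and sum over $j$. Since $\sum_jq_j\Lambda_j=h$ and $(Vq)_i\ge h\Lambda_i/K$, we obtain $d^{-1}\sum_ig_i\le5K$. Thus

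$$
\tilde e^\top G\tilde e\le10K+o(1). \tag{10}
$$

**The spike is subcritical.** Let $\mathsf C=G\Lambda^{-1}$ and $E=\mathsf C^{1/2}W\mathsf C^{1/2}$. Then (9) reads $\|\mathsf CV\mathsf C\|\le d$. Lemma E.1(3) gives $\|E\|\le d/\sqrt{A_*}$.

The entries of $E$ are at most $2/\varepsilon$. For fixed even $j$, expand the trace and separate the $O(d^{j-1})$ index tuples that contain a repetition. This gives

$$
\mathbb E\operatorname{tr}(E\odot ee^\top)^j=\operatorname{tr}(E/d)^j+O_{j,\varepsilon}(1/d)\le4\varepsilon^{-2}A_*^{-(j-2)/2}+O_{j,\varepsilon}(1/d).
$$

Markov's inequality, with $j$ arbitrarily large, yields $\|E\odot ee^\top\|\le A_*^{-1/2}+o(1)$. Since $G^{1/2}PG^{1/2}=b\,E\odot ee^\top$, (10) and the choice of $\kappa$ imply that w.h.p.

$$G^{1/2}P'G^{1/2}\preceq(1-\omega/2)I.$$

**Upper bound.** We may therefore take $Z=(G^{-1}-P')^{-1}$ in (8), and $\|Z\|\le2/(\omega\varepsilon)$. The identity

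$$Z=G+GP'G+GP'ZP'G$$

and the entrywise bound on $P'$ give $\max_i|Z_{ii}-g_i|=o(1)$. Also $\|S\odot Z\|\le4\|Z\|_{\rm F}/d=o(1)$. Hence

$$P'+Z^{-1}+\mathbb E[\tilde NZ\tilde N]=\lambda I+o(1),$$

and $\Phi_q(\kappa)\le\lambda_*+2\varepsilon+o(1)$.

Since $\varepsilon$ is arbitrary, $\Phi_q(\kappa)-\Phi_q(0)\to0$ in probability. Every estimate above is uniform over the deterministic choice of $q$ and of the design.

### E.4 All profiles at once

Replace $e$ by its projection onto the ball of radius 2, which w.h.p. changes nothing. Then $\Phi_q(\kappa)-\Phi_q(0)$ is a $C_t/\sqrt d$-Lipschitz function of independent standard Gaussians. By Section E.3 and Gaussian concentration, it exceeds any fixed $\varepsilon>0$ with probability at most $\exp(-c_{t,\varepsilon}d)$ for large $d$.

We finish with Maurey's sampling argument. Sample columns of $W$ according to $q$. By Hoeffding's inequality, $Wq$ is within $\varepsilon'$ in $\ell_\infty$ of an average of $O(\varepsilon'^{-2}\log d)$ columns. Hence there are $\exp(O_{\varepsilon'}(\log^2d))$ profiles $q^\circ$ from $\mathcal T_t$ such that every profile from $\mathcal T_t$ satisfies $\|W(q-q^\circ)\|_\infty\le2\varepsilon'$ for one of them. For that representative,

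$$|q^\top Wq-q^{\circ\top}Wq^\circ|=|(q+q^\circ)^\top W(q-q^\circ)|\le4\varepsilon'.$$

So $\Phi_q$ and $\Phi_{q^\circ}$ differ by at most $C_t\varepsilon'$ on the event $\|Y^{\rm G}\|\le C$. A union bound over the representatives, followed by $\varepsilon,\varepsilon'\to0$, proves (6). ∎

## Appendix F. Proof of Proposition 4.2

**Codeword schemes.** By Hoeffding's inequality, $W_{ij}=p+o(1)$ and $V_{ij}=\mathbb E\hat w^2+o(1)$ uniformly over $i\ne j$. For dynamic masking these are equalities. Put $a=bp/\sqrt{\mathbb E\hat w^2}$. We can couple $N$ to a GOE matrix $N_0$ with spectral edge 2 so that

$$
Y^{\rm G}=\sqrt{\mathbb E\hat w^2}\,(a\,ee^\top+N_0)+o(1),\qquad q^\top Wq=(p+o(1))D,\qquad D=1-\sum_iq_i^2 .
$$

Let $\Pi$ be a nonzero projection of bounded rank, independent of $N_0$. By [10], $\lambda_{\max}(N_0+\tau\Pi)$ tends to $\tau+1/\tau$ for $\tau\ge1$, and to 2 for $0\le\tau\le1$. Gaussian concentration makes this uniform over the polynomially many projections onto the span of $e$ and $j$ coordinate vectors, for fixed $j$. Optimizing over finite grids of $\tau$ gives, for all these projections and all unit $r$,

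$$r^\top N_0r\le2\sqrt{1-\|\Pi r\|^2}+o(1).$$

Choose the $j$ coordinates where $|r_i|$ is largest. Since $\max_i|e_i|=o(1)$,

$$\|\Pi r\|^2\ge m^2+\sum_iq_i^2-1/j-o(1).$$

Letting $j$ grow gives $m^2\le D+o(1)$ and $r^\top N_0r\le2\sqrt{(D-m^2)_+}+o(1)$.

Set $x=\min(1,m^2/D)$ and $\varphi(x)=ax+2\sqrt{1-x}$. Uniformly on $\mathcal T_t$,

$$
\sqrt{p/\mathbb E\hat w^2}\;s^{\rm G}(r)\le\varphi(x)-ax(1-\sqrt D)+o(1).
$$

The function $\varphi$ has the unique maximizer $x_*=(1-a^{-2})_+$ on $[0,1]$. Its maximum is the limit of $\lambda_{\max}(a\,ee^\top+N_0)$. Since $D\le1$, the top eigenvector of $Y^{\rm G}$ shows that the supremum of the left side over all directions is at least $\varphi(x_*)-o(1)$.

A near-maximizer in $\mathcal T_t$ thus has $x$ close to $x_*$ and $x(1-D)$ close to zero, with a modulus independent of $t$. So $m^2=xD+o(1)$ is close to $x_*$. Lemma D.1 extends this to all directions, and Lemma D.2 transfers it to $s$. This proves part 1.

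Lemma D.2 covers all directions within a fixed distance of the maximal score. By Theorem 3.1(3), the dynamic learning curve therefore also holds for balanced masks. This completes the proof of Theorem 3.1(4).

**A shared mask.** Theorem 4.1 with $\delta=1$ gives the lower bound. For the upper bound, there are two classes, of sizes $(\rho+o(1))d$ and $(1-\rho+o(1))d$. Let $e_{(1)},e_{(2)}$ be the restrictions of $e$ to them. Write $r=(v_1\cos\phi,\,v_2\sin\phi)$ with unit $v_1,v_2$ and $0<\phi<\pi/2$. Then

$$s^{\rm G}(r)=\sqrt2\;v_1^\top\big(b\,e_{(1)}e_{(2)}^\top+N_{12}\big)v_2,$$

where the block $N_{12}$ has i.i.d. $\mathcal N(0,1/d)$ entries.

The spike has limiting strength $\vartheta=b\sqrt{\rho(1-\rho)}$. By [10], the limiting top singular value strictly exceeds $\lim\|N_{12}\|$ when $\vartheta^4>\rho(1-\rho)$. This condition is $A>1/\sqrt{\rho(1-\rho)}$.

In that case, all directions sufficiently close to the maximal score satisfy $(e_{(1)}^\top v_1)(e_{(2)}^\top v_2)\ge c>0$. The two factors are bounded and have the same sign. Hence $|m|\ge c'>0$ for every $\phi$, and Lemma D.2 gives recovery. ∎
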